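# The Exact Gradient Clustering Iteration: Convergence, and Dimensionality Thresholds Set by the Step Size

Claude

*Autonomous unpublished manuscript*

Abstract—**The iteration $X\leftarrow X+a\nabla\ln p(X)$ in $R^n$ is studied with exact gradients and the step $a=\theta n/J$, where $J$ is the Fisher information and $0<\theta<2$. Suppose that the density is recomputed after every step and that every step is monotone. Then the iteration converges in mean square at a sharp geometric rate. A smooth positive distribution on a compact surface of dimensionality $d$ is a possible limit if $d<(1-\theta)n$, and is not if $d>(1-\theta)n$. For Gaussian data, without monotonicity, the threshold is $(1-\theta/2)n$. The latter threshold also governs convergence when the density is held fixed and is that of such a surface observed in small Gaussian noise. On the line, the variance-optimal step $\theta=1$ cannot be applied twice to a smooth positive density. Without smoothness it can converge to any prescribed distribution of finite nonzero variance.**

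## I. Introduction

CLUSTERING by density gradients moves each observation uphill until the data condense. Fukunaga and Hostetler [1] proposed the transformation $X\to X+a\nabla\ln p(X)$ for this purpose, and also as a filter that contracts noisy data onto their intrinsic surface. They showed that one step reduces the variance when $0<a<2n/J$, and that the reduction is greatest at $a=n/J$. This does not say whether repeated steps converge, or which surfaces can be reached.

Later work has mostly used the step supplied by a kernel estimate. Convergence and consistency with a fixed estimate are treated in [2]–[4], and convergence with a recomputed estimate in [2], [5], [6]. The relation to the backward heat equation appears in [7], [8]. We are not aware of an analysis of repeated steps of size $n/J$.

Our main finding is that this step size limits the intrinsic dimensionality that can be recovered. Near a surface of dimensionality $d$, the Fisher information comes from only $n-d$ directions, while the step is calibrated for $n$.

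In Section II we treat the iteration with recomputed densities. We use the known fact that a monotone step inverts the variational scheme of Jordan, Kinderlehrer, and Otto [9], [10], together with McCann's change of variables [11]. In Section III we remove monotonicity for Gaussian densities and on the line. Section IV contains applications to data filtering and clustering, and Section V a summary.

The results concern exact gradients. The sample algorithm in which a kernel estimate is recomputed at each step is not covered.

## II. The Iteration with Recomputed Densities

### A. Runs and Step Sizes

Call a density $p$ *regular* if it has a finite second moment, is weakly differentiable, and has finite Fisher information

$$J(p)=E|Z|^2,\qquad Z=\nabla p(X)/p(X).$$

For every smooth vector field $g$ with bounded derivative, integration by parts gives

$$E\{Z\cdot g(X)\}=-E\{\operatorname{div}g(X)\}. \tag{1}$$

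Fix $0<\theta<2$. A *run* is an infinite sequence

$$X_{i+1}=X_i+a_i\nabla\ln p_i(X_i),\qquad a_i=\theta n/J_i, \tag{2}$$

in which each $X_i$ has a regular density $p_i$, and $J_i=J(p_i)$. The optimal step of [1] is $\theta=1$. Let $V_i=E|X_i-EX_i|^2$. By (1) the mean is preserved and, as in [1],

$$V_i-V_{i+1}=(2-\theta)na_i=\theta(2-\theta)n^2/J_i. \tag{3}$$

Hence $\sum a_i<\infty$.

It follows that every run converges in distribution. Indeed, for smooth compactly supported $f$, Taylor's formula and (1) give

$$|Ef(X_{i+1})-Ef(X_i)|\le(1+\theta/2)na_i\sup\|\nabla^2f\|,$$

and the distributions are tight by (3).

### B. Mean-Square Convergence

Call a step *monotone* if $p>0$ everywhere and

$$\psi(x)=\tfrac12|x|^2+a\ln p(x)\quad\text{is convex}. \tag{4}$$

The transformation is then $\nabla\psi$, and it does not fold the space. A run is monotone if all its steps are. This is a strong requirement, although for smooth densities on the line it is automatic when $\theta<1$ (Theorem 4).

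*Theorem 1:* A monotone run has $\theta<1$ and satisfies

$$J_{i+1}\ge J_i/(1-\theta)^2. \tag{5}$$

It converges almost surely and in mean square to a random vector $X_\infty$, with

$$E|X_i-X_\infty|^2\le(1-\theta)^{2i}\,\frac{n^2}{J_0},\qquad V_0-V_\infty\le\frac{n^2}{J_0}. \tag{6}$$

A spherical Gaussian density gives equality throughout.

The proof is in Appendix A. Inequality (5) expresses the dimensional convexity of entropy [11], [12]. By (3) and (6), an entire monotone run removes no more variance than one step with $\theta=1$.

### C. Dimensionality of the Limit

Let $M$ be a finite disjoint union of compact smooth submanifolds of $R^n$, without boundary and each of dimension less than $n$. Single points are allowed. A *surface distribution* $\nu$ is one with a smooth positive density with respect to the volume on each component. Its *intrinsic dimensionality* $d$ is the $\nu$-average of the dimensions of the components. Thus a finite set of weighted cluster centers has $d=0$.

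*Theorem 2:* Let $\nu$ be a surface distribution and $0<\theta<1$.

1) If $d<(1-\theta)n$, there is a monotone run whose limit has distribution $\nu$.
2) If $d>(1-\theta)n$, there is no such run.

The proof is in Appendixes B and C. The threshold does not depend on the curvature of the surface or on the density along it. Part 2) places no condition on the form of the noise. Part 1) asserts that a suitable initial density exists, and not that every density near $\nu$ is suitable.

## III. Special Densities

### A. Gaussian Densities

For Gaussian data each step is linear. It may reflect some coordinates, and this raises the threshold.

*Theorem 3:* Let $X_0$ be Gaussian with mean zero and nonsingular covariance $\Sigma$.

1) If the iteration continues forever, it converges almost surely and in mean square to a Gaussian vector of rank less than $(1-\theta/2)n$.
2) Let $\Sigma=\Sigma_0+\sigma^2I$, where $\Sigma_0$ is a covariance of rank $d<(1-\theta/2)n$. For small $\sigma$, the iteration converges to, or stops at, a vector of rank $d$. This vector is the projection of $X_0$ on the range of $\Sigma_0$, with each principal coordinate multiplied by $1-O(\sigma^2)$.

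The proof is in Appendix D. With $\theta=1$ and $d\ge n/2$, a run therefore destroys at least one signal direction, however small the noise.

### B. Densities on the Line

Call a regular density on the line *smooth* if it is positive and infinitely differentiable on an open interval and zero elsewhere.

*Theorem 4:* Let $n=1$.

1) If $\theta<1$, every run from a smooth density is monotone.
2) If $\theta=1$ and $p_0$ is smooth, then $X_1$ has no regular density, so there is no second step. Moreover, $X_1$ is discrete only if $p_0$ is Gaussian.
3) If $\theta>1$, the only smooth densities that start a run are Gaussian.
4) If $1\le\theta<2$ and smoothness is not required, every distribution of finite nonzero variance is the distribution of the mean-square limit of some run.

The proof is in Appendix E. Taking $n$ independent copies in part 4) gives runs in $R^n$ that converge to the uniform distribution on a cube. Thus, for $\theta\ge1$, no dimensionality bound holds for all runs.

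## IV. Applications

### A. Data Filtering with a Fixed Density

The iteration of [1] can also be performed without recomputing $p$. Let $X=S+\sigma G$, where the signal $S$ has a finite second moment and $G$ is an independent standard Gaussian vector. Let $p$ be the density of $X$, and put

$$\Phi(x)=x+\frac{\theta n}{J(p)}\nabla\ln p(x),\qquad D=\frac{E|S-E\{S\mid X\}|^2}{\sigma^2}.$$

For $n=1$, the small-noise limit of $D$ is the MMSE dimension of Wu and Verdú [13].

*Theorem 5:* Let $\lambda=\theta n/(n-D)$.

1) For every such signal and every $\sigma$,
$$E|\Phi(X)-S|^2=\sigma^2\left[D+(\lambda-1)^2(n-D)\right]. \tag{7}$$
This is less than $E|X-S|^2$ exactly when $D<(1-\theta/2)n$.
2) If $D<(1-\theta/2)n$, the iterates of $\Phi$ converge from every starting point.
3) Let $S$ have a surface distribution of dimensionality $d$. As $\sigma\to0$ we have $D\to d$ and, for each fixed $i$,
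$$\frac{\operatorname{dist}(\Phi^i(X),M)}{\operatorname{dist}(X,M)}\to\left|1-\frac{\theta n}{n-d}\right|^i\quad\text{in probability}. \tag{8}$$
If $d>(1-\theta/2)n$ and $\sigma$ is small, the starting points whose iterates converge form a set of Lebesgue measure zero.

The proof is in Appendix F. Parts 1) and 2) apply standard risk and ascent arguments [14], [15], [4] to this step size. They include the case in which $p$ is a Gaussian kernel estimate.

With $\theta=1$, each step multiplies the distance from the surface by approximately $d/(n-d)$. The variance-optimal step thus filters when $d<n/2$ and amplifies the noise when $d>n/2$. A curve in the plane lies exactly on the threshold.

### B. Clustering

For clustering, $d=0$. By Theorem 2, any finite set of centers, with any positive weights, is produced by some monotone run for every $\theta<1$. On the line the densities of this run are smooth (Appendix E).

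For $\theta\ge1$, Theorem 4 shows that a smooth density on the line is never condensed into two or more point clusters by (2). The value $\theta=1$ is therefore exactly where this becomes impossible. This gives a precise reason for the advice in [1] to choose a conservative step.

## V. Summary

Monotone runs converge geometrically, and the surfaces they can reach are governed by the threshold $(1-\theta)n$. For Gaussian runs, and for a fixed density formed from a surface and small Gaussian noise, the threshold is $(1-\theta/2)n$.

We have not decided the cases of equality in Theorems 2 and 5. Nor have we determined the possible limits of runs with $n\ge2$ that are smooth but neither monotone nor Gaussian.

## Appendix

We write $H(p)=-\int p\ln p$, which is finite for regular densities, and $W$ for the quadratic Wasserstein distance. The $L^r$ norm of a random vector is $\|\cdot\|_r$. Constants $c,C$ may depend on $n$, $\theta$, and $\nu$, but not on $i$.

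### A. Mean-Square Convergence

Let $p$ be regular, positive, and locally Lipschitz. Let $\psi$ be any finite convex function with $\nabla\psi\in L^2(p)$. Its distributional Hessian is a nonnegative matrix-valued measure, whose absolutely continuous part we denote by $D^2\psi$.

Let $B(x)\ge0$ be a smooth symmetric matrix field, bounded together with its derivative. Test the Hessian against $pB$ times a cutoff, and then remove the cutoff. As in [16], this gives

$$0\le E\operatorname{tr}(BD^2\psi)\le-E\{(BZ+\operatorname{div}B)\cdot\nabla\psi\}. \tag{9}$$

For the function (4), using (1), this becomes

$$0\le E\operatorname{tr}(BD^2\psi)\le E\operatorname{tr}B-aE\{Z\cdot BZ\}-aE\{Z\cdot\operatorname{div}B\}. \tag{10}$$

Taking $B=I$ shows that every monotone step has $aJ\le n$.

If $\nabla\psi(X)$ has a regular density $q$, McCann's formula $p=q(\nabla\psi)\det D^2\psi$ holds almost everywhere [11]. Thus

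$$H(q)-H(p)=E\ln\det D^2\psi\le n\ln\left(\tfrac1nE\operatorname{tr}D^2\psi\right). \tag{11}$$

Consider a monotone step from $p$ to $q$, with $q$ regular, positive, and locally Lipschitz. Put $\theta=aJ(p)/n$. By (10) and (11), $\theta<1$ and

$$H(q)-H(p)\le n\ln(1-\theta).$$

The inverse map is the gradient of the convex conjugate $\psi^*$, which is finite because $q>0$. It sends $X'=X+aZ$ to $X'-aZ$. Apply (9) with $B=I$, and then (11), to $q$ and $\psi^*$. With (1) and the Schwarz inequality, we get

$$H(p)-H(q)\le n\ln\left(1+\theta\sqrt{J(q)/J(p)}\right).$$

Adding the two inequalities proves (5).

Since $\|X_{j+1}-X_j\|_2=\theta n/\sqrt{J_j}$, the increments are summable in $L^2$ and almost surely, and

$$\|X_i-X_\infty\|_2\le n/\sqrt{J_i}.$$

Together with (3) and (5), this proves (6). For a centered spherical Gaussian, $X_{i+1}=(1-\theta)X_i$, which gives equality.

We also need higher moments. By (4),

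$$p(x+v)\ge p(x)\exp\left(v\cdot\nabla\ln p(x)-|v|^2/2a\right).$$

Integration in $x$ gives $Ee^{v\cdot Z}\le e^{|v|^2/2a}$. Every monotone step therefore satisfies

$$\|aZ\|_r\le C_r\sqrt a\qquad(1\le r<\infty). \tag{12}$$

### B. The Backward Step

For a distribution $q$ with finite second moment and $a>0$, define

$$m(q,a)=\min_p\left\{\frac{W^2(p,q)}{2a}-H(p)\right\}.$$

The minimizer $R_aq$ exists, is unique, and is regular. The map $x+a\nabla p/p$ is the optimal transport from $p=R_aq$ to $q$, and so is the gradient of a convex function $\psi$ [9], [10, chs. 9, 10].

This step is monotone in the sense of (4). On the interior $\Omega$ of the domain of $\psi$, the function $p\exp\{(|x|^2/2-\psi)/a\}$ has zero gradient, so it is a positive constant. Since $\psi$ has an affine minorant, $p$ is bounded below on bounded subsets of $\Omega$. It vanishes outside $\Omega$ and is weakly differentiable, so $\Omega=R^n$.

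Conversely, suppose a monotone step takes $p$ to $q$. Then $-a\ln p$ is a Kantorovich potential for the cost $|x-y|^2/2$. By duality, the functional at any $\tilde p$ exceeds its value at $p$ by at least $\int\tilde p\ln(\tilde p/p)\ge0$. Hence $p=R_aq$.

In particular,

$$W^2(R_aq,q)=a^2J(R_aq)\le na. \tag{13}$$

The map $(q,a)\mapsto R_aq$ is continuous in $W$. Indeed, (12) gives relative compactness along convergent sequences, and upper semicontinuity of $H$ makes every limit a minimizer.

Using the minimizer for one distribution as a competitor for another, (13) gives

$$|m(q,a)-m(\nu,a)|\le w\sqrt{n/a}+w^2/2a,\qquad w=W(q,\nu). \tag{14}$$

From now on $\nu$ is a surface distribution and $k=n-d$. Fix a thin tubular neighborhood of $M$, with nearest-point projection $\pi$.

*Lemma:* For every $\gamma>0$ there is $\eta>0$ such that $a\le\eta$ and $W(q,\nu)\le\eta\sqrt a$ imply $|aJ(R_aq)-k|<\gamma$.

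*Proof:* Let $\rho$ be the density of $\nu$ on $M$, let $k(s)$ be the codimension at $s$, and let $S$ have distribution $\nu$. Put $g_a(s)=\ln\rho(s)-\frac12k(s)\ln(2\pi a)$. We claim that, as $a\to0$,

$$m(\nu,a)=Eg_a(S)+o(1)=\text{const}-\tfrac k2\ln a+o(1). \tag{15}$$

For the upper bound, add to $S$ a Gaussian vector of variance $a$ in each normal direction, conditioned to remain in the tube. The transport term is at most $k/2$. The Jacobian of tubular coordinates is $1+O(\operatorname{dist}(x,M))$, so the entropy is $-Eg_a(S)+k/2+o(1)$.

For the lower bound, put $\varphi(x)=\min_{s\in M}\{|x-s|^2/2a-g_a(s)\}$. For every density $p$, Gibbs' inequality gives

$$\frac{W^2(p,\nu)}{2a}-H(p)\ge Eg_a(S)+\int\varphi p-H(p)\ge Eg_a(S)-\ln\int e^{-\varphi}.$$

In the tube, $|x-s|^2\ge\operatorname{dist}^2(x,M)+c|s-\pi(x)|^2$. Therefore

$$\varphi(x)=\operatorname{dist}^2(x,M)/2a-g_a(\pi(x))+O(a)$$

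there. The integral of $e^{-\varphi}$ outside the tube tends to zero, so $\int e^{-\varphi}\to1$. This proves (15).

For $|u|\le1/2$, use $R_aq$ as a competitor at the step size $a/(1+u)$:

$$m(q,a/(1+u))-m(q,a)\le\tfrac u2\,aJ(R_aq).$$

By (14) and (15), the left side tends to $\frac k2\ln(1+u)$ as $\eta\to0$, uniformly over the allowed $q$ and $a$. Taking one small positive and one small negative $u$ proves the lemma.

### C. Dimensionality of the Limit

*Part 1).* Here $k>\theta n$. Choose $\eta$ so that the lemma gives $aJ(R_aq)>\theta n$. We construct the run backward, writing $r_j=n/\sqrt{J(q_j)}$.

For small $b$, let $q_0=R_b\nu$. By the lemma and (13),

$$W^2(q_0,\nu)\le nb\le r_0^2\le nb/\theta.$$

Suppose $q_j$ has been constructed, with $W(q_j,\nu)\le r_j\le\eta^{3/2}$. The function $a\mapsto aJ(R_aq_j)$ is continuous by (13). It is at most $aJ(q_j)$ by the one-step form of (5), and it exceeds $\theta n$ at $a=r_j^2/\eta^2$. Choose $a<r_j^2/\eta^2$ at which it equals $\theta n$, and set $q_{j+1}=R_aq_j$.

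Then $a=\theta r_{j+1}^2/n$ and $W(q_{j+1},q_j)=\theta r_{j+1}$. With $L=\sqrt{n/\theta}/\eta$, we obtain

$$\frac{r_j}{1-\theta}\le r_{j+1}\le Lr_j,\qquad W(q_{j+1},\nu)\le r_j+\theta r_{j+1}\le r_{j+1}.$$

Stop when $r_j$ first exceeds $\eta^{3/2}$, and list the densities in reverse order as $p_0^b,p_1^b,\dots$. The length of this list tends to infinity as $b\to0$. The value of $r$ belonging to $p_i^b$ lies between $L^{-i}\eta^{3/2}$ and $(1-\theta)^iL\eta^{3/2}$. Hence each step size $a_i^b$ stays in a compact subset of $(0,\infty)$. By (12), the fourth moments are uniformly bounded.

Along a diagonal subsequence, $p_i^b\to p_i$ in $W$ and $a_i^b\to a_i>0$ for all $i$. By continuity,

$$p_i=R_{a_i}p_{i+1},\qquad W^2(p_i,p_{i+1})=\theta na_i,\qquad W(p_i,\nu)\le C(1-\theta)^i.$$

By (13), $a_iJ_i=\theta n$. This is the required run.

*Part 2).* Suppose that a monotone run converges to $\nu$ and that $\theta n>k$. We show that its entropy falls faster than its thickness permits.

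Put $\varepsilon_i=\sqrt{a_i}$. By (5) and (12),

$$\|X_i-X_\infty\|_r\le C_r\varepsilon_i. \tag{16}$$

Thus $X_i$ leaves the tube, or lies near a different component from $X_\infty$, with probability $O(\varepsilon_i^r)$ for every $r$.

Since $a_iJ_i=\theta n>k$, the lemma forces $W(p_{i+1},\nu)>\eta\varepsilon_i$ for large $i$. Together with (16), this gives

$$c\varepsilon_i\le\varepsilon_{i+1}\le\varepsilon_i. \tag{17}$$

Choose a smooth function $f\ge0$ and a smooth symmetric matrix field $0\le\Pi\le I$, both bounded with all their derivatives. In the tube, let $f=\frac12\operatorname{dist}^2(\cdot,M)$ and let $\Pi(x)$ be the normal projection at $\pi(x)$. There we have

$$\nabla f=\Pi\nabla f,\qquad|\nabla f|^2=2f,\qquad\nabla^2f=\Pi+O(\operatorname{dist}(\cdot,M)).$$

With $Z_i=\nabla\ln p_i(X_i)$, define

$$U_i=2Ef(X_i),\qquad\kappa_i=a_iE\{Z_i\cdot\Pi Z_i\}\in[0,\theta n].$$

By (16), $U_i\le Ca_i$, and both $E\operatorname{tr}\Pi(X_i)$ and $E\Delta f(X_i)$ equal $k+O(\varepsilon_i)$. We obtain three estimates:

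$$\kappa_i\le k+O(\varepsilon_i), \tag{18}$$

$$U_i\kappa_i\ge k^2a_i\,(1-O(\varepsilon_i)), \tag{19}$$

$$U_{i+1}=U_i-(2k-\kappa_i)a_i+O(\varepsilon_i^3). \tag{20}$$

The first is (10) with $B=\Pi$. The second is the Schwarz inequality applied to $E\Delta f=-E\{Z_i\cdot\nabla f\}$. The third is Taylor's formula, with the remainder bounded by (12) and (16).

By (19), $U_i$ is comparable to $a_i$. By (17), $\beta=(U_i/U_{i+1})^{1/2}$ is then bounded away from zero and infinity. From (18)–(20),

$$\beta^{-2}\ge1-\frac{(2k-\kappa_i)\kappa_i}{k^2}-O(\varepsilon_i)=\left(1-\frac{\kappa_i}k\right)^2-O(\varepsilon_i).$$

Consequently $\beta(k-\kappa_i)\le k+O(\varepsilon_i)$.

For positive definite matrices, $\ln\det A\le\operatorname{tr}(BA)-\ln\det B-n$. Take $A=D^2\psi$ and $B=I+(\beta-1)\Pi$. By (10) and (11),

$$\begin{aligned}H(p_{i+1})-H(p_i)&\le(\beta-1)(k-\kappa_i)-\theta n-k\ln\beta+O(\varepsilon_i)\\&\le k-\theta n+\tfrac k2\ln(U_{i+1}/U_i)+O(\varepsilon_i).\end{aligned}$$

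Since $k<\theta n$, it follows that $H(p_i)-\frac k2\ln U_i\to-\infty$.

On the other hand, (14)–(16) give

$$-H(p_i)\le m(p_{i+1},a_i)\le-\tfrac k2\ln a_i+C.$$

As $U_i\le Ca_i$, the same quantity is bounded below. This contradiction proves part 2).

### D. Gaussian Densities

In principal coordinates, step $i$ multiplies coordinate $j$, of variance $v_{ij}$, by $1-a_i/v_{ij}$. Thus

$$v_{i+1,j}=v_{ij}-2a_i+a_i^2/v_{ij},\qquad\sum_ja_i/v_{ij}=\theta n.$$

Each variance changes by $O(a_i)$ and therefore converges. If its limit is zero, the product of the multipliers tends to zero. Otherwise the product converges absolutely. This proves convergence.

Let $K$ be the set of coordinates whose variances tend to zero. It is nonempty because $a_i\to0$. Put $k=|K|$ and $U_i=\sum_{j\in K}v_{ij}$. Then $a_i\le\theta nU_i$, and

$$U_{i+1}=U_i+(\theta n-2k)a_i-a_i^2\sum_{j\notin K}v_{ij}^{-1}.$$

If $2k\le\theta n$, this gives $U_{i+1}\ge(1-O(a_i))U_i$. Since $\sum a_i<\infty$, the sequence $U_i$ could not tend to zero. Hence $n-k<(1-\theta/2)n$.

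In part 2), the $n-d$ noise coordinates have a common variance $u_i$. As long as the signal variances exceed half their initial values,

$$a_i/u_i=\theta n/(n-d)+O(u_i).$$

The constant on the right lies in $(0,2)$. For small $\sigma$, therefore, $u_i$ decreases at least geometrically and $\sum a_i=O(\sigma^2)$. The signal variances change by $O(\sigma^2)$, which closes the induction and proves the assertion.

### E. Densities on the Line

A regular density on the line has an integrable derivative. It is therefore bounded and continuous, and it vanishes at infinity.

If $p$ is smooth and $g\in L^2(p)$ is smooth and monotone on its interval, then

$$Eg'(X)=-E\{Zg(X)\}. \tag{21}$$

To see this, note that $(pg)'$ is the sum of an integrable function and one of constant sign. So $pg$ has a limit, possibly infinite, at each endpoint. A nonzero limit would make $p'/p=p'g/(pg)$ integrable there, contradicting $p\to0$.

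*Parts 1) and 2).* Let $T(x)=x+a(\ln p)'(x)$, and suppose that $T(X)$ has a regular density $q$. If $T'(x_0)=0$, an interval of length $O(u^2)$ has $q$-probability at least $cu$ for all small $u$. This contradicts boundedness of $q$. So $T'$ has a strict constant sign, and $q$ is again smooth.

By (21), $ET'=1-\theta$. This rules out $\theta=1$. If instead $T(X)$ is discrete, the continuous function $T$ is constant, so $p$ is Gaussian.

If $\theta<1$, then $T'>0$. Convexity of $x^2/2+a\ln p$ prevents $p$ from vanishing at a finite endpoint, so the step is monotone.

Conversely, every monotone run on the line is smooth. Its maps are $T_i=F_{i+1}^{-1}\circ F_i$, where $F_i$ is the distribution function. If all $p_i$ are $C^j$, then all $T_i$ are $C^{j+1}$, and all $p_i$ are $C^{j+2}$.

*Part 3).* If $\theta>1$, then $T'<0$. Apply (21) to $q$ and $T^{-1}$, and then use the Jensen and Schwarz inequalities:

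$$1+\frac1{\theta-1}\le1+E\frac1{|T'|}\le a\sqrt{J(p)J(q)}.$$

Thus (5) again holds. Since $T$ is decreasing, $V_i-a_i=\operatorname{Cov}(X_i,X_{i+1})\le0$, so $V_i\to0$. Summing (3) gives $V_0\le1/J_0$. This is equality in the Cramér–Rao inequality, so $p_0$ is Gaussian.

*Part 4).* We represent distributions by their quantile functions in $L^2(0,1)$. On the closed cone of nondecreasing functions, $-H$ is convex and lower semicontinuous [10], [11]. For any $Y\in L^2(0,1)$, let $P_aY$ minimize

$$\|Q-Y\|_2^2/2a-H(Q)$$

over this cone. The proximal map $P_a$ is 1-Lipschitz.

The minimizer $Q$ has a density $p$, so it is strictly increasing and $Y$ is a function of $Q$. The variation $Q+s\zeta(Q)$, with $\zeta$ smooth and compactly supported, gives

$$\int\zeta'(Q)=\frac1a\int(Q-Y)\zeta(Q).$$

Hence $p$ is regular, $Y=Q+a(p'/p)(Q)$, and $aJ(p)=\|Q-Y\|_2^2/a$.

For $0\le t\le1$, let $\tau_t$ reverse the interval $(0,t)$ and fix the rest of $(0,1)$. For a quantile function $Q'$, take $Y=Q'\circ\tau_t$. This has the distribution of $Q'$, and $\|P_aY-Y\|_2^2$ is continuous in $t$.

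At $t=0$ this quantity is at most $a\le\theta a$, by (13). At $t=1$ it is at least $\operatorname{Var}Q'$, because $P_aY$ and $Y$ are oppositely ordered. So if $\operatorname{Var}Q'\ge\theta a$, some $t$ gives $aJ(p)=\theta$.

Let $Q_*$ be the target quantile function, with standard deviation $s_*$. Choose $a_i>0$ with $\sum\sqrt{\theta a_i}\le s_*/2$. Starting from $Q_N^N=Q_*$, define backward

$$Q_i^N=P_{a_i}(Q_{i+1}^N\circ\tau_{t_i^N}),$$

choosing $t_i^N$ as above. This is always possible, because

$$\|Q_j^N-Q_*\|_2\le\delta_j:=\sum_{l\ge j}\sqrt{\theta a_l}\le s_*/2.$$

Pass to a subsequence on which every $t_i^N$ converges. For $j>i$, the function $Q_i^N$ is within $\delta_j$ of the result of applying the maps with indices $j-1,\dots,i$ to $Q_*$. That result converges as $N\to\infty$, and $\delta_j\to0$. Hence $Q_i^N$ converges for each $i$.

The limits satisfy the same relations and define a run. Its increments have summable norms $\sqrt{\theta a_i}$, and its limit has the target distribution.

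### F. Filtering with a Fixed Density

Put $\mu(x)=E\{S\mid X=x\}$ and $\Gamma(x)=\operatorname{Cov}(S\mid X=x)/\sigma^2$. Differentiation gives

$$\sigma^2\nabla\ln p=\mu(x)-x,\qquad\sigma^2\nabla^2\ln p=\Gamma-I.$$

Orthogonality of the conditional expectation gives Brown's identity $\sigma^2J=n-D$. Thus $\Phi(x)=\mu(x)+(1-\lambda)(x-\mu(x))$, and the same orthogonality proves (7).

Since $\Gamma\ge0$,

$$\ln p(\Phi(x))-\ln p(x)\ge(1-\lambda/2)\,|\nabla\ln p(x)|\,|\Phi(x)-x|.$$

If $\lambda<2$, the density increases strictly unless $x$ is fixed. The iterates are then bounded, because $p$ vanishes at infinity. A bounded sequence satisfying these two ascent conditions for a real analytic function converges [15]. This proves part 2).

For a surface distribution, Laplace's method gives the following uniformly in a thin tube. The matrix $\Gamma$ is bounded, $\mu(x)=\pi(x)+O(\sigma^2)$, and $e\cdot\Gamma(x)e=O(\sigma^2)$ for unit normals $e$ at $\pi(x)$. Also, $\Gamma(x)$ approaches the tangent projection as $\sigma$ and $\operatorname{dist}(x,M)$ tend to zero.

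Outside the tube $\Gamma=O(\sigma^{-2})$, and $X$ lies there with exponentially small probability. Hence $D=E\operatorname{tr}\Gamma(X)\to d$. In the tube,

$$\Phi(x)=\pi(x)+(1-\lambda)(x-\pi(x))+O(\sigma^2).$$

Since $\operatorname{dist}(X,M)/\sigma$ has an almost surely positive limit, (8) follows.

Now let $d>(1-\theta/2)n$, so that $\lambda$ tends to a limit greater than $2$. At every fixed point, the symmetric Jacobian $(1-\lambda)I+\lambda\Gamma$ has an eigenvalue of modulus greater than one. In the tube, a normal direction gives an eigenvalue below $-1$. Outside the tube, $\mu(x)=x$ implies $\operatorname{tr}\Gamma(x)\ge\operatorname{dist}^2(x,M)/\sigma^2>n$, which gives an eigenvalue above $1$.

At a fixed point, split each vector orthogonally as $v=v_u+v_c$, according as the eigenvalues have modulus at least $1+3\delta$ or at most $1$, with $\delta>0$. Take a closed ball on which the Jacobian differs from its central value by at most $\delta/2$.

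If the difference of two points in this ball satisfies $|v_u|\ge|v_c|$, the difference of their images does also, and $|v_u|$ grows by at least the factor $1+2\delta$. Therefore the points whose orbits stay in the ball meet each translate of the expanding subspace at most once. They form a closed null set.

The fixed points lie in the convex hull of $M$, so the interiors of finitely many such balls cover them. Every convergent orbit eventually enters one of the corresponding null sets. Finally, $\Phi$ is analytic and its Jacobian is nonsingular on $M$, hence almost everywhere. Preimages of null sets are therefore null, which proves part 3).
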